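# Why physics-informed neural networks become local approximators: Every sample point captures a neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai et al. observed that the neural tangent kernel (NTK) of a physics-informed neural network (PINN) becomes nearly diagonal during training, and they built the physics-informed radial basis network on this observation. NTK theory cannot account for it, because that theory describes kernels which do not move. We prove the observation at finite width, for unregularised gradient flow on the one-dimensional equation $u^{(m)}=g$, $m\ge2$, in the limit of strong forcing. Take $n$ sample points, generic data, the erf activation, any width $d\ge n$, and generic small initial weights with the output weights sufficiently smaller than the input weights. Then the loss tends to zero, and the normalised NTK travels from nearly the all-ones matrix to the identity. The neurons blow up one at a time, and each sample point captures exactly one of them, whose weights we compute. The width $n$ is optimal. The cause is a maximum principle: the landscape seen by a neuron solves the heat equation, so it has no summit. Localisation also holds with high probability for erf and tanh networks initialised at a fixed scale. In all these cases the network output tends to zero. Hence a diagonal NTK and a vanishing loss together do not certify an accurate solution.

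*Keywords: Physics-informed neural network, neural tangent kernel, local approximation, feature learning, implicit bias*

## 1. Introduction

A physics-informed neural network (PINN) is trained by minimising the residual of a differential equation at finitely many sample points [1]. The main tool for analysing this training is the neural tangent kernel (NTK) [2], which Wang et al. [3] adapted to PINNs. For linear equations and very wide networks, the kernel stays near its initial value. Gao et al. [4] and Lyu [5] derived convergence of gradient descent from positivity of the kernel, and Sirignano et al. [6] proved convergence of wide networks for a class of nonlinear equations. Bonfanti et al. [7] showed that a nonlinearity in the equation makes the kernel vary even at infinite width.

Networks of practical size behave differently. Bai et al. [8] trained 61 neurons on a linear Poisson problem with 51 sample points and a large oscillatory forcing. The normalised NTK started with all points strongly coupled and ended nearly diagonal. They concluded that PINNs tend to become *local approximators*, associated this with successful training, and designed the physics-informed radial basis network (PIRBN) to be local from the start. Their theorems concern the constant kernel of an infinitely wide PIRBN. To our knowledge, the observation that motivated them has not been proved in any setting.

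The closest results concern the loss and its minimisers. Doumèche et al. [9] constructed minimising sequences that overfit the sample points, and Langer [10] constructed minimisers far from the solution. Zuazua [11] exhibited minimising sequences whose parameters diverge. These constructions do not determine which network training selects. Andersen and Matsubara [12] found numerically that failed PINNs have small residuals only at the sample points.

This work follows gradient flow through the whole change of the kernel, and establishes the following.

i) Under strong forcing, training makes the NTK diagonal and the loss small at every width $d\ge n$, where $n$ is the number of sample points. With exactly imposed boundary conditions, the flow converges to a global minimiser.

ii) The trained network is identified. Its $m$-th derivative consists of one bump at each sample point, with an explicit shape and width.

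iii) The mechanism is reduced to a property of curves in a plane. For erf this property follows from the heat equation, and for tanh we verify it for forcing of one sign and large biases.

iv) Localisation also occurs from initialisations of fixed scale, with a failure probability that is exponentially small in the width.

v) The fully localised network does not solve the equation.

Several ideas come from earlier work. The output scale as a control of feature learning is from Chizat et al. [13]. Stagewise learning from small weights appears in [14, 15], conservation laws between layers in [16], and invariant regions in which a neuron escapes in [17, 18]. The absence of extrema in Gaussian scale space is classical in image analysis [19, 20]. The proofs below do not depend on results from these papers.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses two examples. Section 5 concludes. All proofs are in the appendices.

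## 2. A recap of PINN and its NTK

### 2.1. Physics-informed neural network

Let $m\ge2$ and consider

$$u^{(m)}(x)=g(x),\qquad x\in(0,1). \tag{1}$$

The sample points are $0<x_1<\dots<x_n<1$, and we assume throughout that $g_j=g(x_j)\ne0$. The network is

$$u(x;\boldsymbol\theta)=\varepsilon\sum_{i=1}^d a_i\,\sigma(w_ix+b_i),\qquad \sigma\in\{\operatorname{erf},\tanh\}, \tag{2}$$

with neurons $\theta_i=(a_i,w_i,b_i)$. The loss is

$$\mathcal L=\frac12\sum_{j=1}^n r_j^2+\frac\kappa2\big(u(0)^2+u(1)^2\big),\qquad r_j=u^{(m)}(x_j)-g_j . \tag{3}$$

The choice $m=2$, $\kappa=1$ is the Poisson problem of [8]. The choice $\kappa=0$ corresponds to imposing boundary conditions exactly by adding a polynomial of degree less than $m$, which does not change the residuals. All parameters follow the gradient flow

$$\dot{\boldsymbol\theta}=-\varepsilon^{-1}\nabla\mathcal L(\boldsymbol\theta). \tag{4}$$

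The factor $\varepsilon^{-1}$ only sets the unit of time.

A network with the usual prefactor $d^{-1/2}$, trained on the forcing $\lambda g$, traces the same curve in parameter space as Eq. (4) with $\varepsilon=1/(\lambda\sqrt d)$. Thus $\varepsilon\to0$ is the limit of strong forcing at fixed width.

### 2.2. Neural tangent kernel

Write $h=\sigma^{(m)}$. For a single neuron put

$$z_j=wx_j+b,\qquad \varphi_j(a,w,b)=aw^mh(z_j),$$

so that $u^{(m)}(x_j)=\varepsilon\sum_i\varphi_j(\theta_i)$. Up to a factor $\varepsilon^2$, the residual block of the NTK and its normalisation are

$$K_{jk}=\sum_{i=1}^d\nabla\varphi_j(\theta_i)\cdot\nabla\varphi_k(\theta_i),\qquad \widehat K_{jk}=\frac{K_{jk}}{\sqrt{K_{jj}K_{kk}}}. \tag{5}$$

The zeros of $h$ divide the line into $m$ open intervals, which we call *humps*. Each hump contains exactly one zero of $h'$, called its *peak* (see Appendix A). We also set

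$$\nu=\frac{m-1}{m+1}.$$

## 3. Localisation of PINN during training

### 3.1. The trained network and its kernel

We say that an initial vector $\boldsymbol\theta(0)$ **localises** if there are $T,C>0$ such that, for all sufficiently small $\varepsilon$ and all $t\in[T,1/\varepsilon]$,

$$\mathcal L(t)\le C\varepsilon,\qquad \|\widehat{\mathbf K}(t)-\mathbf I\|\le C\varepsilon^{\nu},\qquad \sup_x|u(x;\boldsymbol\theta(t))|\le C\varepsilon^{1/2}. \tag{6}$$

When $\kappa=0$, we require in addition that Eq. (6) holds for all $t\ge T$ and that $\boldsymbol\theta(t)$ converges to a zero of $\mathcal L$.

**Theorem 3.1.1.** *Let $\sigma=\operatorname{erf}$, and fix $m\ge2$, $\kappa\ge0$ and the sample points. For almost every $(g_1,\dots,g_n)$, every $d\ge n$, and almost every choice of $d$ triples $(a_i^0,w_i^0,b_i^0)$ with $m(a_i^0)^2<(w_i^0)^2$, there is $\alpha_0>0$ with the following property. If $0<\alpha<\alpha_0$ and*

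$$\theta_i(0)=(\alpha a_i^0,\ \alpha w_i^0,\ b_i^0), \tag{7}$$

*then:*

*(i) $\widehat K_{jk}(0)=1+O(\alpha)$ for all $j,k$.*

*(ii) $\boldsymbol\theta(0)$ localises.*

*(iii) Fix $t\ge T$ and let $\varepsilon\to0$. There are distinct indices $i(1),\dots,i(n)$ and peaks $z_1^*,\dots,z_n^*$, allowed to depend on $\varepsilon$, such that $(a,w,b)=\theta_{i(j)}(t)$ satisfies*

$$wx_j+b-z_j^*\to0,\qquad |w|\sim\left(\sqrt{\frac{m}{1+x_j^2}}\ \frac{|g_j|}{\varepsilon|h(z_j^*)|}\right)^{\frac1{m+1}},\qquad |a|\sim\sqrt{\frac{1+x_j^2}{m}}\,|w|. \tag{8}$$

*The other $d-n$ neurons remain bounded, and uniformly in $x\in[0,1]$,*

$$u^{(m)}(x;\boldsymbol\theta(t))=\sum_{j=1}^n g_j\,\frac{h\big(z_j^*+w_{i(j)}(x-x_j)\big)}{h(z_j^*)}+o(1). \tag{9}$$

*If $\kappa=0$, this holds uniformly in $t\ge T$, and hence for the final network.*

*The same conclusions hold with all $a_i^0=0$, for almost every choice of the $(w_i^0,b_i^0)$.*

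*Proof.* See Appendix B.4.

**Remark 3.1.2.** Eq. (9) has the structure of a radial basis expansion, with one bump per sample point and shape parameter $|w_{i(j)}|$. Training builds this structure from neurons that are initially almost constant on the domain. The width is optimal: no initial vector localises when $d<n$ (Appendix B.4).

### 3.2. Selection of activation function

As $\varepsilon\to0$, each residual stays at $-g_j$ until some moment and then jumps to zero. Let $J$ be the set of points that have not yet been fitted. Between jumps, each neuron that is still bounded independently ascends the function $aQ_J(w,b)$, where

$$Q_J(w,b)=w^m\sum_{j\in J}g_j\,h(wx_j+b). \tag{10}$$

If the ascent is unbounded in the $(w,b)$-plane, the neuron blows up at one sample point and fits it. We need to know that enough neurons do so.

Put $M_J=\sum_{j\in J}g_j$. Call the data *nonresonant* if $M_J\ne0$ for every nonempty $J$. For such data, a sign $\varsigma=\pm1$, and a bias $b^0$ with $h(b^0)\ne0$, consider the smooth planar field

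$$\varsigma\operatorname{sgn}\big(M_Jh(b^0)\big)\,w^{1-m}\nabla Q_J . \tag{11}$$

At $(0,b^0)$ it equals $(\varsigma m|M_Jh(b^0)|,0)$. Its forward orbit $\ell_J(b^0,\varsigma)$ from that point enters the half-plane $\varsigma w>0$, where it is a curve of steepest ascent of $|Q_J|$. We call $(b^0,\varsigma)$ **escaping** if this curve is unbounded for every nonempty $J$.

The order in which the small neurons start to grow is governed by

$$\frac{dA}{dS}=h(b^0)W^m,\qquad \frac{dW}{dS}=m\,h(b^0)AW^{m-1},\qquad (A,W)(0)=(a^0,w^0). \tag{12}$$

The quantity $E=W^2-mA^2$ is conserved. If $E>0$, then $|dA/dS|=|h(b^0)|(E+mA^2)^{m/2}$. Since $m\ge2$, the solution then blows up in *both* directions, at finite values $S^-<0<S^+$.

A finite family of triples $(a_i^0,w_i^0,b_i^0)$ is **admissible** if $m(a_i^0)^2<(w_i^0)^2$ for each $i$, each $(b_i^0,\operatorname{sgn}w_i^0)$ is escaping, and the numbers $S_i^\pm$ are all distinct.

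**Theorem 3.2.1.** *Let $\sigma$ be erf or tanh, and let the data be nonresonant.*

*(a) For every admissible family of $n$ triples there is $\alpha_0>0$ such that the following holds for $0<\alpha<\alpha_0$. If $n$ neurons of a network start within distance $\alpha^2$ of the respective values in Eq. (7), then $\boldsymbol\theta(0)$ localises. The width and the other neurons are arbitrary.*

*(b) If all $d\ge n$ neurons are given by Eq. (7) for an admissible family, then conclusions (i)–(iii) of Theorem 3.1.1 hold for all sufficiently small $\alpha$.*

*Proof.* See Appendices B.1 and B.2.

**Theorem 3.2.2.** *(a) Let $\sigma=\operatorname{erf}$. For almost every $(g_1,\dots,g_n)$, the data are nonresonant and all but countably many pairs $(b^0,\varsigma)$ are escaping.*

*(b) Let $\sigma$ be erf or tanh, and let all $g_j$ have the same sign. Then $(b^0,\varsigma)$ is escaping whenever $\varsigma b^0<0$ and $|b^0|$ is sufficiently large.*

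*Proof.* See Appendix B.3.

**Remark 3.2.3.** For erf, $Q_J$ solves the heat equation, with the centre $-b/w$ of the neuron as the space variable and $1/(4w^2)$ as the time variable. Hence $|Q_J|$ has no local maximum at any finite slope $w\neq0$, however smooth the forcing is. A generic ascending neuron therefore sharpens until it sees only one sample point.

### 3.3. Parameter initialisation

Small weights are used above to reach the optimal width. With more neurons, the initial law can be kept fixed.

**Theorem 3.3.1.** *Let the neurons be drawn independently from a law $\mu$ on $\mathbb R^3$. Suppose that either*

*(a) $\sigma=\operatorname{erf}$, the data are as in Theorem 3.2.2(a), and the support of $\mu$ contains a neighbourhood of the origin; or*

*(b) $\sigma$ is erf or tanh, the $g_j$ are any nonzero numbers, and $\mu$ has full support.*

*Then there is $p>0$, independent of $d$, such that $\boldsymbol\theta(0)$ localises with probability at least $1-n(1-p)^d$.*

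*Proof.* See Appendix B.4.

Case (a) includes uniform and truncated normal laws, so the phenomenon does not require unusually large initial weights. Case (b) includes the standard normal law.

## 4. Examples

### 4.1. Poisson equation with constant forcing

Consider $u''=1$ with $u(0)=u(1)=0$, whose solution is $x(x-1)/2$. Take any $n$ sample points and a tanh network of width $n$. By Theorem 3.2.2(b) admissible families exist, so Theorem 3.2.1(b) applies.

The normalised kernel starts near the all-ones matrix and comes within $O(\varepsilon^{1/3})$ of the identity. The loss falls to $O(\varepsilon)$. Nevertheless the maximum error tends to $1/8$, which is the error of the zero function. This holds for every $n$.

### 4.2. Poisson equation with oscillatory forcing

The experiment in [8] uses tanh, $d=61$, a forcing of amplitude $64\pi^2$, and a sample spacing of $0.02$. It lies outside our hypotheses, since it uses Adam, a fixed amplitude and resonant data. The following comparison is therefore only heuristic.

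For tanh and $m=2$ one has $|h(z^*)|=4/(3\sqrt3)$. With prefactor $d^{-1/2}$, Eq. (8) gives $|w|\approx20$ where the forcing is largest. The length $1/|w|\approx0.05$ is much shorter than the domain but longer than the sample spacing. This is consistent with a narrowly banded kernel and an accurate solution.

Stronger forcing shrinks this length like the inverse cube root of the amplitude. The network then approaches the state that [8] reports for overly narrow radial basis functions, in which the loss decreases while the error stays large.

## 5. Conclusion

We have proved that gradient flow turns a strongly forced PINN into a local approximator, at a width as small as the number of sample points. Differentiation makes each neuron's contribution superquadratic in its weights, so neurons can blow up in finite time. A maximum principle prevents them from stopping earlier, and each blow-up removes exactly one residual. In the limit, the process that diagonalises the kernel also makes the network overfit.

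The results cover one space dimension, one hidden layer, the operator $d^m/dx^m$ and gradient flow. We have not estimated $p$, or how small $\alpha$ and $\varepsilon$ must be. For tanh with sign-changing forcing, the small-weight result at width $n$ remains conditional on the escaping property. A natural next problem is to determine the range of amplitudes in which the kernel is already local and the solution is still accurate.

## Appendix A. Dynamics under strong forcing

Positive constants $c,C$ never depend on $\varepsilon$. We write $|g|$ for the Euclidean norm of $(g_j)$, and $U_j=u^{(m)}(x_j)$.

For $k\ge1$, the function $\sigma^{(k)}$ is $\sigma'$ times a polynomial of degree $k-1$, in $z$ for erf and in $\tanh z$ for tanh. Thus $|\sigma^{(k)}(z)|\le C_ke^{-|z|}$. By Rolle's theorem and induction, $\sigma^{(k)}$ has exactly $k-1$ real zeros, all simple, and the zeros of consecutive derivatives interlace. This gives the humps and peaks of Section 2.2. The ratio $h/h'$ is bounded at infinity, so

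$$|h(z)|\le C_\delta|h'(z)|\quad\text{at distance at least }\delta\text{ from the peaks}. \tag{A.1}$$

Eq. (4) reads

$$\dot\theta_i=-\sum_jr_j\nabla\varphi_j(\theta_i)+f_i,\qquad f_i=-\kappa\sum_{y\in\{0,1\}}u(y)\,\nabla_{\theta_i}\big[a_i\sigma(w_iy+b_i)\big]. \tag{A.2}$$

Here $|u|\le C\varepsilon|\boldsymbol\theta|$ and $|\mathbf f|\le C\varepsilon(1+|\boldsymbol\theta|^2)$. Since $\dot{\mathcal L}=-\varepsilon|\dot{\boldsymbol\theta}|^2$,

$$|\boldsymbol\theta(t)-\boldsymbol\theta(s)|^2\le(t-s)\,\mathcal L(s)/\varepsilon\qquad(s\le t). \tag{A.3}$$

In particular, the flow exists for all time. For fixed $\boldsymbol\theta(0)$ and small $\varepsilon$ we have $\mathcal L\le|g|^2$. On each bounded time interval it follows that

$$|\boldsymbol\theta|\le C\varepsilon^{-1/2},\qquad |u|\le C\varepsilon^{1/2},\qquad |\mathbf f|\le C. \tag{A.4}$$

### A.1. Bounds on the kernel

**Lemma A.1.** *(a) For $j\ne k$, we have $|K_{jk}|\le C(1+|\boldsymbol\theta|^2)$, and every neuron satisfies $\min(|\varphi_j|,|\varphi_k|)\le C|a|$.*

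*(b) For each $\eta>0$ there is $c>0$ such that, for small $\varepsilon$, the inequality $|U_j|\ge\eta$ implies $K_{jj}\ge c\varepsilon^{-1-\nu}$.*

**Proof.** We have $|z_j|+|z_k|\ge c|w|$, together with

$$|\varphi_j|\le C|a||w|^me^{-|z_j|},\qquad |\nabla\varphi_j|\le C(1+|a|)(1+|w|)^me^{-|z_j|}.$$

This proves (a). For (b), note that

$$\partial_a\varphi_j=w^mh,\qquad(\partial_w-x_j\partial_b)\varphi_j=maw^{m-1}h,\qquad\partial_b\varphi_j=aw^mh'.$$

Near a peak $|h|\ge c$, and the first two identities give $|\varphi_j|\le C|\nabla\varphi_j|^{1+1/m}$. Elsewhere Eq. (A.1) gives $|\varphi_j|\le C|\nabla\varphi_j|$. If $|U_j|\ge\eta$, some neuron has $|\varphi_j|\ge\eta/(d\varepsilon)$. For that neuron, $|\nabla\varphi_j|^2\ge c\varepsilon^{-2m/(m+1)}=c\varepsilon^{-1-\nu}$. ∎

### A.2. Blow-up of a neuron

Fix $j$. Put $X=1+x_j^2$, $z=z_j$ and $v=(w-x_jb)/X$, so that $w=v+x_jz/X$. The term $-r_j\nabla\varphi_j$ contributes

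$$\dot a=-r_jw^mh,\qquad \dot v=-r_j\frac mX\,aw^{m-1}h,\qquad \dot z=-r_ja\big(Xw^mh'+mx_jw^{m-1}h\big), \tag{A.5}$$

where $h$ and $h'$ are evaluated at $z$.

Fix $\delta_0>0$ such that the closed $\delta_0$-neighbourhood of each peak lies in its hump. For a peak $z^*$ and $0<\delta\le\delta_0$, define the *funnel*

$$F_j(z^*,\delta,R)=\big\{|z-z^*|\le\delta,\ \ |v|\ge R,\ \ g_jaw^mh(z^*)>0\big\}.$$

**Lemma A.2.** *Let a neuron obey Eq. (A.2), where $r_k$ and $u(y)$ are any measurable functions of time with $|r_k|\le2|g|$ and $\sqrt\kappa\,|u(y)|\le2|g|$. For $\eta\in(0,1)$ and $R$ sufficiently large in terms of $\delta$, $\eta$ and the data, the funnel is forward invariant as long as $-r_j/g_j\ge\eta$. During that time $|a|$ and $|v|$ increase, and*

$$\frac{d(v^2)}{d(a^2)}=\frac mX\Big(1+O\Big(\frac1{\eta R}\Big)\Big). \tag{A.6}$$

*If $-r_j/g_j\ge\eta$ persists, the neuron blows up within time $C/(\eta\max(1,y_0))$, where $y_0$ is the initial value of $y=\min(|a|,|v|)$.*

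**Proof.** In the funnel, $w=v+O(1)$ and $|z_k|\ge c|w|$ for $k\ne j$. Hence the remaining terms of Eq. (A.2) add $O(1)$ to $\dot a$ and $O(|a|)$ to $\dot v$ and $\dot z$.

At $z=z^*\pm\delta$, the term $-r_jaXw^mh'$ has the sign of $hh'$, so it points towards $z^*$. Its size is at least $c_\delta\eta|a||w|^m$, which dominates the other terms when $R$ is large. Likewise, Eq. (A.5) gives Eq. (A.6) and

$$\tfrac{d}{dt}|a|\ge c\eta|v|^m,\qquad \tfrac d{dt}|v|\ge c\eta|a||v|^{m-1}.$$

This proves invariance. It also shows that $y\ge1$ after time $C/\eta$, and that $\dot y\ge c\eta y^2$ whenever $y\ge1$. ∎

A *standard funnel* has $\delta=\delta_0$ and a fixed $R$ for which the lemma holds with $\eta=1/2$.

**Lemma A.3.** *Along an unbounded curve of steepest ascent of $|Q_J|$, there are $j\in J$ and a peak $z^*$ such that $|v|\to\infty$ and $z_j\to z^*$. Eventually $Q_J$ has the sign of $g_jw^mh(z^*)$.*

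**Proof.** After an initial segment, $|Q_J|\ge q>0$. By the decay of $h$, at each point of the curve some $j\in J$ has $|z_j|\le C\log(2+|w|)$. Hence $w$ is unbounded.

Where $|w|$ is large, this $j$ is unique and locally constant, and the other indices contribute $O(e^{-c|w|})$ to $Q_J$ and $\nabla Q_J$. These contributions are negligible, because $|g_jw^mh(z_j)|\ge q/2$.

By the computation in Eq. (A.5), the flow of $\nabla|Q_J|$ increases $|v|$ at a rate comparable to $|w|^{m-1}|h|$. Thus, once $|w|$ is large enough, the curve keeps the same $j$, the value $z_j$ stays in one hump, and $|v|\to\infty$.

Fix $\delta>0$, and suppose $z_j$ is at distance at least $\delta$ from the peak. For large $|w|$, Eq. (A.1) shows that $z_j$ moves towards the peak with $|dz_j/dv|\ge c_\delta|w|$. Hence $z_j\to z^*$. ∎

### A.3. The limit of strong forcing

**Lemma A.4.** *Fix any $\boldsymbol\theta(0)$. Every sequence $\varepsilon\to0$ has a subsequence and times $t_1,\dots,t_n\in[0,\infty]$, called capture times, with the following properties.*

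*(a) $U_j\to0$ locally uniformly on $[0,t_j)$, and $U_j\to g_j$ locally uniformly on $(t_j,\infty)$.*

*(b) Put $J(t)=\{j:t_j>t\}$. Each neuron converges to the solution of*

$$\dot a=Q_{J(t)}(w,b),\qquad(\dot w,\dot b)=a\nabla Q_{J(t)}(w,b) \tag{A.7}$$

*with the same initial value, locally uniformly on the maximal interval of existence of that solution. We call this solution the limit neuron.*

*(c) If a limit neuron lies in the interior of a standard funnel at $x_j$ at time $t$, then $t_j\le t+C/\max(1,\min(|a|,|v|))$, with $C$ depending only on the data.*

**Proof.** By Eqs. (A.2) and (A.4) and Lemma A.1(a), on any bounded time interval

$$\dot U_j=-\varepsilon K_{jj}r_j+O(1)+O\big(\varepsilon\sqrt{K_{jj}}\big).$$

Put $\xi=U_j/g_j$ and fix $\eta\in(0,1/2)$. By Lemma A.1(b), whenever $|\xi|\ge\eta$ and $|\xi-1|\ge\eta$, the first term dominates. Then $\xi$ moves towards $1$ at speed at least $c\varepsilon^{-\nu}$.

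Initially $\xi=O(\varepsilon)$. Thus $\xi$ stays in $[-\eta,\eta]$ until it first reaches $\eta$. It then increases to $1-\eta$ within time $O(\varepsilon^\nu)$, and afterwards remains in $[1-\eta,1+\eta]$.

Let $t_j^\varepsilon\in[0,\infty]$ be the first time at which $\xi=1/2$. Choose a subsequence along which every $t_j^\varepsilon$ converges, and call the limits $t_j$. Since $\eta$ was arbitrary, (a) follows.

The residuals are bounded, so they converge in $L^1_{\rm loc}$. Also $u\to0$ by Eq. (A.4). Gronwall's inequality now gives (b).

If (c) failed, then (a), (b) and Lemma A.2 would make the actual neuron blow up in finite time for small $\varepsilon$. This contradicts Eq. (A.3). ∎

**Lemma A.5.** *If all capture times are finite along every such subsequence, then $\boldsymbol\theta(0)$ localises.*

**Proof.** By hypothesis there is $T$ with $t_j^\varepsilon<T-1$ for all $j$ and all small $\varepsilon$. Hence $|U_j|\ge|g_j|/2$ on $[T-1,T]$. Whenever these inequalities hold and $|\boldsymbol\theta|^2\le C/\varepsilon$, Lemma A.1 gives

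$$\|\widehat{\mathbf K}-\mathbf I\|\le C\varepsilon^\nu,\qquad \mathbf K\succeq c\varepsilon^{-1-\nu}\mathbf I. \tag{A.8}$$

By Eq. (A.2) and Young's inequality, on $[T-1,T]$ we have

$$\tfrac d{dt}|\mathbf r|^2\le-\varepsilon\,\mathbf r^{\mathsf T}\mathbf K\mathbf r+\varepsilon|\mathbf f|^2\le-c\varepsilon^{-\nu}|\mathbf r|^2+C\varepsilon .$$

Together with Eq. (A.4), this gives $\mathcal L(T)\le C\varepsilon$. The loss is nonincreasing, and Eq. (A.3) with $s=T$ gives $|\boldsymbol\theta(t)|^2\le C/\varepsilon$ for $t\le1/\varepsilon$. This proves Eq. (6).

Now let $\kappa=0$. For $t\ge T$, Eq. (A.8) holds as long as $|\boldsymbol\theta(t)-\boldsymbol\theta(T)|\le1$. Since $|\dot{\boldsymbol\theta}|^2=\mathbf r^{\mathsf T}\mathbf K\mathbf r$, the residual decays exponentially during this time, and

$$-\tfrac d{dt}|\mathbf r|\ge c\varepsilon^{(1-\nu)/2}|\dot{\boldsymbol\theta}|.$$

The length of the path after time $T$ is therefore at most $C\varepsilon^{\nu/2}<1$. So the estimates hold for all time, and $\boldsymbol\theta(t)$ converges to a zero of $\mathcal L$. ∎

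## Appendix B. Proofs

### B.1. Proof of Theorem 3.2.1(a)

Fix an admissible family. Choose $\varrho>0$ so small that the intervals $I_i^\pm=[S_i^\pm-\varrho,S_i^\pm+\varrho]$ are pairwise disjoint and do not contain $0$. Require also that the solutions of Eq. (12) satisfy

$$\pm\,h(b_i^0)AW^m>0\quad\text{at }S=S_i^\pm\mp\varrho. \tag{B.1}$$

This is possible because $A$ is monotone and unbounded at both ends of $(S_i^-,S_i^+)$.

Take any limit in Lemma A.4, and define

$$S(t)=\alpha^{m-1}\int_0^tM_{J(s)}\,ds,\qquad M_\emptyset=0 .$$

Let $\tau_i$ be the first time at which $S$ enters $I_i^+\cup I_i^-$. If $\tau_i<\infty$, put $\tau_i'=\min\{t_j:t_j\ge\tau_i\}$. This set is nonempty, because $S$ is moving just before $\tau_i$.

**Claim.** *The following hold when $\alpha$ is small in terms of the data and the family.*

1. *Limit neuron $i$ exists and is bounded up to and including time $\tau_i$, and for all time if $\tau_i=\infty$.*
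2. *If $\tau_i<\tau_i'$, then $aQ_{J(\tau_i)}>0$ at time $\tau_i$.*
3. *If $\tau_i<\infty$, then $\tau_i'<\infty$, and during $[\tau_i,\tau_i']$ the function $S$ stays in the interval it has entered.*

*Proof of 1.* Write $(a,w)=\alpha(A,W)$. The neuron is at rest when $J=\emptyset$, and otherwise $|M_J|\ge c$. On bounded sets of $(A,W,b)$, Eq. (A.7) therefore becomes

$$dA=h(b)W^m\,dS+O(\alpha)|dS|,\qquad dW=mh(b)AW^{m-1}dS+O(\alpha)|dS|,\qquad db=O(\alpha^2)|dS|.$$

Until time $\tau_i$, the function $S$ stays in a fixed compact subinterval of $(S_i^-,S_i^+)$. It has at most $n$ nonconstant linear pieces, so its total variation is at most $n(S_i^+-S_i^-)$.

Apply Gronwall's inequality with respect to $|dS|$. It shows that $(A,W)$ is within $O(\alpha)$ of the solution of Eq. (12) evaluated at $S(t)$, and that $b=b_i^0+O(\alpha)$. These bounds are uniform in the capture times.

*Proof of 2.* The set $J(t)=J$ is constant near $\tau_i$. We have $M_J>0$ if $S$ enters $I_i^+$, and $M_J<0$ if it enters $I_i^-$. By Eq. (B.1),

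$$aQ_J=\alpha^{m+1}\big(M_Jh(b_i^0)AW^m+O(\alpha)\big)>0 .$$

*Proof of 3.* Suppose the assertion fails. Then $J$ stays constant after $\tau_i$ while $S$ advances by more than $2\varrho$. During this time $aQ_J$ is nondecreasing, and hence positive. Thus $|a|$ increases and

$$(\dot w,\dot b)=|a|\,\nabla|Q_J|.$$

The planar path is an orbit of the smooth field (11) starting within $O(\alpha)$ of $(0,b_i^0)$. By continuous dependence, it follows any given compact piece of $\ell_J(b_i^0,\operatorname{sgn}w_i^0)$ arbitrarily closely when $\alpha$ is small. We estimate the advance of $S$ in three stages.

First, fix a large number $Y$, independent of $\alpha$. The approximation by Eq. (12) holds on every compact subinterval of $(S_i^-,S_i^+)$. Hence $|a|$ and $|w|$ both exceed $\alpha Y$, while still being $O(\alpha)$, before $S$ has advanced by $\varrho$.

Second, fix a small $\bar w>0$, independent of $\alpha$ and $Y$. On the part of the path where $|w|\le\bar w$,

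$$\tfrac d{dt}|a|\ge c|w|^m,\qquad c|a||w|^{m-1}\le\tfrac d{dt}|w|\le C|a||w|^{m-1}.$$

So $y=\min(|a|,|w|)$ satisfies $\dot y\ge cy^m$, and $|w|$ reaches $\bar w$ within time $C(\alpha Y)^{1-m}$. Meanwhile $S$ advances by at most $CY^{1-m}$. Since $d(a^2)/d(w^2)\ge c$, we have $|a|\ge c\bar w$ at the end of this stage.

Third, the curve $\ell_J$ is unbounded. By Lemma A.3 and the lower bound on $|a|$, the neuron reaches the interior of a standard funnel at some $x_j$, $j\in J$, in a time bounded independently of $\alpha$. It cannot blow up on the way, because $a$ grows at most linearly while $(w,b)$ is bounded. By Lemma A.4(c), the time $t_j$ follows after a further bounded time.

Thus $J$ changes before $S$ has advanced by more than

$$\varrho+CY^{1-m}+C\alpha^{m-1}.$$

This is less than $2\varrho$ if $Y$ is large and $\alpha$ is small. The contradiction proves the claim.

Now suppose that some capture time is infinite. By nonresonance $|S(t)|\to\infty$, so all $n$ times $\tau_i$ are finite. The values $S(\tau_i')$ lie in disjoint intervals. Hence the $\tau_i'$ are $n$ distinct finite capture times, which is a contradiction. Lemma A.5 completes the proof. ∎

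### B.2. Proof of Theorem 3.2.1(b)

Conclusion (ii) follows from part (a). At initialisation,

$$\nabla\varphi_j(\theta_i)=\alpha^mh(b_i^0)\big((w_i^0)^m,\ ma_i^0(w_i^0)^{m-1},\ 0\big)+O(\alpha^{m+1}).$$

The leading vector is nonzero and independent of $j$, which gives (i).

It suffices to prove (iii) along each subsequence from Lemma A.4. We apply the claim of Appendix B.1 to all $d$ neurons.

**Step 1: matching neurons to points.** By Lemma A.1(a) and Eq. (A.4), on bounded time intervals

$$\text{each neuron contributes }O(\varepsilon^{1/2})\text{ to all but at most one of the }U_j. \tag{B.2}$$

A bounded neuron contributes $O(\varepsilon)$ to every $U_j$. Applying these facts just after a time $t$ shows that the number of indices with $t_j\le t$ is at most the number of limit neurons that have blown up by time $t$.

Only neurons with $\tau_i<\infty$ can blow up, and they have distinct capture times $\tau_i'$. Since all $n$ capture times are finite, there are exactly $n$ such neurons. The others stay bounded. The intervals $[\tau_i,\tau_i']$ are disjoint, and we number these $n$ neurons in the order of their intervals.

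By time $\tau_l'$ there have been at least $l$ captures, and only neurons $1,\dots,l$ can have blown up. Hence neuron $l$ blows up in $(\tau_l,\tau_l']$. From $\tau_l$ until it does, $J$ is constant and $aQ_J>0$. Its planar path is therefore an ascent curve, which is unbounded because the neuron blows up.

By Lemma A.3 and Eq. (A.6), we have $z_j\to z^*$ and $|a|,|v|\to\infty$ for some $j\in J$ and some peak $z^*$. Lemma A.4(c) shows that $t_j$ is no later than the blow-up time. Also $t_j\ge\tau_l'$, because $j\in J$. So $t_j=\tau_l'$ is the blow-up time, and $l\mapsto j$ is a bijection.

**Step 2: the weights at capture.** Put $\Lambda=\varepsilon^{-1/(m+1)}$. Fix small $\delta,\eta>0$, and take $R\ge1/(\delta\eta)$ large enough for Lemma A.2.

At some fixed time before $t_j$, the actual neuron $l$ is bounded and lies in $F_j(z^*,\delta,R)$ for small $\varepsilon$. It stays in this funnel until the first time $t'$ at which $U_j=(1-\eta)g_j$. By Lemma A.4(a), $t'\to t_j$.

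At time $t'$ the later neurons are bounded, and neuron $l$ contributes $o(1)$ at the other sample points. The $l-1$ points already captured must therefore be served by the $l-1$ earlier neurons. By Eq. (B.2), each of those neurons serves exactly one such point and contributes $o(1)$ at $x_j$. Hence

$$\varepsilon aw^mh(z)=(1-\eta)g_j+o(1)\quad\text{at time }t'.$$

Integrating Eq. (A.6) gives

$$v^2=\frac mX\big(1+O(\delta)\big)a^2+O(1).$$

These two relations give the formulas for $|a|$ and $|w|$ in Eq. (8) at time $t'$, with relative error $O(\delta+\eta)+o(1)$. By monotonicity in the funnel, the neuron has size $O(\Lambda)$ up to time $t'$.

**Step 3: captured neurons stay in place.** Work up to the fixed time $t\ge T$, and for as long as $|\boldsymbol\theta|\le B\Lambda$, where $B$ is a large constant. Then $\sqrt{K_{jj}}\le C_B/\varepsilon$ and $|\mathbf f|\le C_B\varepsilon^\nu$. By Eq. (A.2) and Lemma A.1(a),

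$$\tfrac d{ds}|r_j|\le-\varepsilon K_{jj}|r_j|+C_B\varepsilon^\nu\quad\text{for almost every time }s.$$

Thus the integral of $\varepsilon K_{jj}|r_j|$ from $t'$ onwards is at most $\eta|g_j|+o(1)$. After $t'$ we have $|U_j|\ge|g_j|/2$, so $\sqrt{K_{jj}}\ge c\Lambda^m$ by Lemma A.1(b). Therefore, over the same range,

$$\int\sqrt{K_{jj}}\,|r_j|\,ds\le C\big(\eta+o(1)\big)\Lambda, \tag{B.3}$$

with $C$ independent of $B$ and $\eta$.

While neuron $l$ stays within a small multiple of $\Lambda$ of its position at $t'$, it has $|z_k|\ge c\Lambda$ for $k\ne j$. Its speed is then at most $\sqrt{K_{jj}}|r_j|+o(1)$. For small $\eta$, Eq. (B.3) shows that it never leaves this neighbourhood and moves by at most $C(\eta+o(1))\Lambda$.

Together with Step 2, this shows that $|\boldsymbol\theta|$ never reaches $B\Lambda$ if $B$ is large. Letting $\varepsilon\to0$ and then $\delta,\eta\to0$ gives the formulas for $|a|$ and $|w|$ at time $t$. In particular, $\varepsilon aw^m\to g_j/h(z^*)$.

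Throughout $[t',t]$, each other neuron is bounded, lies in a funnel at another point, or remains near its own position of capture. So it contributes $o(1)$ to $U_j$. Consequently $h(z)$ never vanishes on $[t',t]$, and $z$ stays in the same hump. At time $t$ we have $U_j\to g_j$, so $h(z)\to h(z^*)$ and hence $z\to z^*$. This proves Eq. (8), and Eq. (9) follows because $h$ is bounded and Lipschitz.

If $\kappa=0$, the path after time $T$ has length $o(1)$ by the proof of Lemma A.5. This gives the uniformity in $t$. ∎

### B.3. Proof of Theorem 3.2.2

**(a)** Nonresonance excludes only finitely many hyperplanes. Fix a nonempty $J$. On either half-plane $\pm w>0$, use the coordinates $\zeta=-b/w$ and $s=1/(4w^2)$. Then

$$Q_J=\pm\sum_{j\in J}g_j\,\partial_x^m\operatorname{erf}\Big(\frac{x-\zeta}{2\sqrt s}\Big)\Big|_{x=x_j},\qquad\text{so}\qquad\partial_sQ_J=\partial_\zeta^2Q_J. \tag{B.4}$$

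We show that, for almost every $(g_j)$, every critical point of $Q_J$ with $w\ne0$ is a nondegenerate saddle.

At a point where all $z_j$, $j\in J$, are peaks, we have $\partial_wQ_J=mw^{m-1}\sum_Jg_jh(z_j)$. There are finitely many peaks, so this is nonzero for data outside finitely many further hyperplanes. Hence every critical point lies in one of the open sets $\Omega_j=\{h'(z_j)\ne0\}$, $j\in J$.

Put $Z=\sum_Jg_kh'(z_k)$, so that $\partial_\zeta Q_J=-w^{m+1}Z$. On $\Omega_j$, the equation $Z=0$ reads

$$g_j=-\sum_{k\in J\setminus\{j\}}g_k\,\frac{h'(z_k)}{h'(z_j)} .$$

By the theorems of Sard and Fubini, for almost all data $g_j$ is a regular value of the right-hand side. Then $\nabla Z\ne0$ wherever $Z=0$ in $\Omega_j$.

It follows that the gradient of $\partial_\zeta Q_J$ is nonzero at each critical point of $Q_J$. At such a point Eq. (B.4) gives $\partial_\zeta^2Q_J=0$. So $\partial_s\partial_\zeta Q_J\ne0$, and the Hessian determinant equals $-(\partial_s\partial_\zeta Q_J)^2<0$. Being a nondegenerate saddle does not depend on the coordinates.

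In particular, the critical points with $w\neq0$ are isolated, and hence countable. Suppose $\ell_J(b^0,\varsigma)$ is bounded. After an initial segment it stays in a compact subset of $\{|Q_J|\ge q\}\subset\{w\ne0\}$ for some $q>0$. It therefore converges to one of these saddles.

Each saddle has exactly two incoming gradient curves. Distinct pairs $(b^0,\varsigma)$ give distinct curves, by uniqueness for the field (11) and because no such curve returns to $w=0$. Thus only countably many pairs give a bounded curve. There are finitely many sets $J$, which proves (a).

**(b)** The data are nonresonant. The function $|Q_J|$ is invariant under $(w,b)\mapsto(-w,-b)$, so we may take $b^0>0$ and $w=-\omega$ with $\omega>0$. Let $z^*$ be the largest peak, put $z_+=z^*+\delta_0$, and assume $b^0>z_+$. Let $j=\max J$, so that $z_j$ is the smallest of the $z_k$, $k\in J$.

While $z_j\ge z_+$, we have $|Q_J|=\omega^m\sum_J|g_k||h(z_k)|$, and $|h|$ is strictly decreasing at every $z_k$. The ascent flow thus satisfies

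$$\dot b=-\omega^m\sum_J|g_k||h'(z_k)|<0,\qquad\dot\omega\ge x_1|\dot b| .$$

During this stage $z_+\le b\le b^0$ and $\omega\le b^0/x_1$. Since $\omega$ increases and this region has no critical point with $\omega>0$, the curve reaches $z_j=z_+$.

At that moment $b\le z_++\omega$ and $\omega\ge x_1(b^0-b)$. Hence $\omega\ge x_1(b^0-z_+)/2$. For large $b^0$, this point, together with any $a$ of the sign of $Q_J$, lies in a standard funnel. By Lemma A.2, the solution of Eq. (A.7) from there with constant $J$ blows up. Its planar path is part of $\ell_J$, which is therefore unbounded. ∎

### B.4. Proofs of Theorems 3.1.1 and 3.3.1

**Theorem 3.1.1.** Take data as in Theorem 3.2.2(a). Then almost every bias is escaping for both signs. Multiplying $(a_i^0,w_i^0)$ by $s>0$ multiplies $S_i^\pm$ by $s^{1-m}$. By Fubini's theorem along rays, the numbers $S_i^\pm$ are distinct for almost every family. The same argument applies when all $a_i^0=0$. So almost every family in the statement is admissible, and Theorem 3.2.1(b) applies.

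For Remark 3.1.2, localisation requires $U_j(T)\to g_j\ne0$ for all $j$. Eq. (B.2) holds for every initial vector, and it forces $d\ge n$. ∎

**Theorem 3.3.1.** In case (a), choose an admissible family of $n$ triples in a small ball about the origin inside the support of $\mu$. Fix $\alpha<\alpha_0$ so small that the balls of radius $\alpha^2$ about the points (7) are disjoint. If each of these balls contains an initial neuron, Theorem 3.2.1(a) applies.

In case (b), use instead the interiors of $n$ standard funnels, one at each sample point. If each contains an initial neuron, Lemmas A.4(c) and A.5 apply.

In both cases, let $p>0$ be the least $\mu$-measure of the $n$ open sets. The probability that one of them contains no initial neuron is at most $n(1-p)^d$. ∎
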